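# Lagrange Multipliers as Exact Prices Along Paths of Constraint Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonconvex programs in $n$ variables whose right-hand side moves along an arbitrary absolutely continuous path. The cost and constraint functions are of class $C^n$, and the abstract constraint set is a countable union of $C^n$ manifolds. No constraint qualification, second order condition, or semialgebraic structure is assumed. We prove that at almost every time at which the optimal cost is differentiable, its derivative is given by every Lagrange multiplier of every optimal solution. The minimum multiplier norm therefore bounds the rate of cost improvement at these times, with no remainder term. For $n\ge2$, this is false for $C^{n-1}$ functions. When the set is also compact and regular and the perturbation function is continuous, we construct a path that attains the bound almost everywhere, and whose velocity is the multiplier of minimum norm. The proofs rest on an extension of Sard's theorem to nonsmooth curves and surfaces in the target space.

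## 1. INTRODUCTION

Our subject is the family of problems

$$
\begin{aligned}&\text{minimize}\quad f(x)\\&\text{subject to}\quad x\in X,\qquad g_j(x)\le u_j,\quad j=1,\ldots,r,\end{aligned}\tag{$P_u$}
$$

where $X\subset\Re^n$, $f,g_j:\Re^n\to\Re$, and $u\in\Re^r$. The optimal value $p(u)$ is the *perturbation function*.

We write $g=(g_1,\ldots,g_r)$. Norms are Euclidean, and a prime means transposition. Inequalities between vectors, and the positive part $y^+$, are taken componentwise. A dot indicates the derivative of a function of one variable, and $D\Phi$ is the Jacobian of $\Phi$. We write $T_X(x)$ for the tangent cone and $T_X(x)^*$ for its polar.

A *Lagrange multiplier* of $(P_u)$ at a feasible point $x$ is a vector $\mu$ with

$$-\Big(\nabla f(x)+\sum_{j=1}^r\mu_j\nabla g_j(x)\Big)\in T_X(x)^*,\tag{1.1}$$

$$\mu\ge0,\qquad \mu_j=0\ \text{ if }g_j(x)<u_j.\tag{1.2}$$

Let $\Lambda(u)$ be the set of all Lagrange multipliers at all optimal solutions of $(P_u)$, and let

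$$\rho(u)=\inf\{\|\mu\|\mid\mu\in\Lambda(u)\},$$

with $\rho(u)=\infty$ if $\Lambda(u)$ is empty.

Bertsekas [Ber04] proved that the multiplier $\mu^*$ of minimum norm at a local minimum $x^*$ of $(P_0)$ satisfies

$$f(x^*)-f(x)\le\|\mu^*\|\,\|g(x)^+\|+o(\|x-x^*\|),\qquad x\in X,\tag{1.3}$$

and that the constant is sharp if $T_X(x^*)$ is convex. However, the remainder may dominate the first term, so $\|\mu^*\|$ need not bound the rate of change of $p$. For instance, if $X=\Re$, $f(x)=-x^2$, and $g(x)=x^2$, then $\mu^*=0$, while $p(u)=-u$ for $u\ge0$.

We will show that with enough smoothness, such discrepancies occupy zero time along every path of perturbations.

**Assumption 1.1:** For some integer $d\ge1$, the functions $f$ and $g_j$ are of class $C^d$, and $X$ is the union of a countable family $\mathcal S$ of $C^d$ submanifolds of $\Re^n$ of dimension at most $d$.

With $d=n$, the condition on $X$ holds for $\Re^n$, for polyhedra, and for all semialgebraic sets, and it allows integer variables. It survives intersection with an open ball, so local minima are covered. Since no constraint qualification will be used, an equality constraint may be written as two inequalities.

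**Proposition 1.1:** Let Assumption 1.1 hold. Let $u:[a,b]\to\Re^r$ be absolutely continuous, and suppose that $\pi(t)=p(u(t))$ is finite for all $t$.

(a) For almost every $t$ at which $\pi$ is differentiable,

$$\dot\pi(t)=-\mu'\dot u(t),\qquad\forall\ \mu\in\Lambda(u(t)).\tag{1.4}$$

If $\Lambda(u(t))$ is nonempty at such a $t$, it follows that

$$|\dot\pi(t)|\le\rho(u(t))\,\|\dot u(t)\|.\tag{1.5}$$

For the next two parts, suppose that $\Lambda(u(t))$ is nonempty for all but countably many $t$, and let $\mu(t)\in\Lambda(u(t))$ be any selection.

(b) If $u$ is nondecreasing, and $\Delta$ is the total size of the jumps of the monotone function $\pi$, then

$$\pi(a)-\pi(b)=\int_a^b\mu(t)'\dot u(t)\,dt+\Delta.\tag{1.6}$$

(c) If $\pi$ is continuous and $|\mu(t)'\dot u(t)|$ has an integrable majorant, then $\pi$ is absolutely continuous, and Eq. (1.6) holds with $\Delta=0$.

In particular, we obtain a version of Eq. (1.3) without a remainder. Let $x\in X$. If $p$ is finite and continuous on the segment from $0$ to $g(x)^+$, and $\rho$ is finite at all but countably many of its points, then

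$$p(0)-f(x)\le\|g(x)^+\|\int_0^1\rho\big(t\,g(x)^+\big)\,dt,$$

where the integral is an upper integral. Minimum multiplier norms also determine the Lipschitz constant of $p$ exactly.

**Proposition 1.2:** Let Assumption 1.1 hold, and let $T_X(x)$ be convex for all $x\in X$. Let $U\subset\Re^r$ be open and convex, and suppose that $(P_u)$ has an optimal solution for each $u\in U$. Then $p$ is Lipschitz on $U$ with constant $L$ if and only if $p$ is continuous on $U$ and $\rho(u)\le L$ for all $u\in U$.

We next ask whether the bound (1.5) can be attained along an entire path. The *normal cone* $N_X(x)$ consists of the limits of vectors $z^i\in T_X(x^i)^*$ with $x^i\in X$ and $x^i\to x$. The set $X$ is *regular* if $N_X(x)=T_X(x)^*$ for all $x\in X$, as is true of closed convex sets. Following [BNO03], we speak of an *R-multiplier* when $N_X(x)$ replaces $T_X(x)^*$ in Eq. (1.1). We will need the condition

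$$N_X(x)\perp T_S(x),\qquad\forall\ S\in\mathcal S,\ x\in S.\tag{1.7}$$

It is automatic when $X$ is regular. It also holds for every closed semialgebraic set when $\mathcal S$ is a Whitney stratification, by Whitney's condition (a). Thus nonconvex tangent cones are allowed.

**Proposition 1.3:** Let Assumption 1.1 and Eq. (1.7) hold, let $X$ be compact, and let $(P_0)$ be feasible. Then there are a nondecreasing, locally absolutely continuous path $u:[0,\infty)\to\Re^r$ with $u(0)=0$, and a nonincreasing function $\varphi$ with $\varphi(0)=p(0)$ and $\varphi(t)\ge p(u(t))$, having the following properties.

(a) For almost every $t$, the velocity $\dot u(t)$ is the unique vector of minimum norm among the R-multipliers of $(P_{u(t)})$ at feasible points of cost $\varphi(t)$, and

$$\dot\varphi(t)=-\|\dot u(t)\|^2.$$

(b) If $p$ is continuous relative to $\{u\mid u\ge0\}$, then $\varphi(t)=p(u(t))$ for all $t$, and $-\dot u(t)$ is a limiting subgradient of $p$ at $u(t)$ for almost every $t$. If $X$ is also regular, then for almost every $t$ the set $\Lambda(u(t))$ has a unique vector $\mu^*(t)$ of minimum norm, and

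$$\dot u(t)=\mu^*(t),\qquad\frac{d}{dt}\,p(u(t))=-\|\mu^*(t)\|^2.\tag{1.8}$$

The rate in Eq. (1.8) is optimal in the sense of Eq. (1.5): no path can exceed the bound on a set of times of positive measure. It may be exceeded at an individual instant, as in the example following Eq. (1.3). All three propositions are proved in Section 2.

For convex problems, multipliers are negative subgradients of $p$, and Eq. (1.4) is immediate. Milgrom and Segal [MiS02] give the corresponding integral formula under strict feasibility. For nonconvex problems, the Mangasarian-Fromovitz condition yields bounds on the Dini derivatives of $p$ in terms of extreme values over the multiplier set, and a Lipschitz constant in terms of the *largest* multiplier norm ([GaT77], [GaD82]). The standard exact formulas require unique multipliers or second order conditions (see [BoS00]).

Sard's theorem gives unique multipliers for almost every $u$, as shown by Spingarn and Rockafellar [SpR79]. This says nothing about a given path, which may lie wholly in the exceptional set. Indeed, Example 1.1 below shows that following the minimum norm multiplier can keep us in that set.

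For semialgebraic data, chain rules along curves are obtained by stratification ([BDL07], [DIL15], [BoP21], [Pau23]). That method is unavailable here, since every closed set is the zero set of a smooth function. Equation (1.4) is the chain rule that defines the conservative fields of Bolte and Pauwels [BoP21], and we know of no earlier proof of it for general smooth programs.

The closest antecedent of Prop. 1.3 is due to Drusvyatskiy, Ioffe, and Lewis [DIL15]. They construct curves of near-maximal slope for general functions, and identify them with subgradient trajectories for semialgebraic functions that are locally Lipschitz on their domains. Our construction uses De Giorgi's minimizing movements and variational interpolation (see [AGS05]). The new ingredient is the chain rule, which identifies the velocity without a semialgebraic or Lipschitz assumption on $p$.

**Example 1.1:**

We revisit the two examples of [Ber04]. In the first,

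$$f(x)=-x_2,\qquad X=\{x\mid x_2^2\le x_1\},\qquad g(x)=(x_1,x_2),$$

and no ray from $u=0$ attains the optimal rate. On the parabola $u=(s^2,s)$, $s\ge0$, we have $p(u)=-s$ and

$$\Lambda(u)=\{\mu\ge0\mid 2s\mu_1+\mu_2=1\}.$$

The multiplier is never unique, but all multipliers have the same inner product with the tangent $(2s,1)$, as Eq. (1.4) requires. The one of minimum norm is $(2s,1)/(1+4s^2)$, so the parabola, suitably parametrized, satisfies Eq. (1.8).

In the second example,

$$f(x)=x_1^2+(x_2-1)^2,\qquad X=\{x\mid x_1^2=x_2^2\},\qquad g(x)=(x_1+x_2,\,-x_1+x_2).$$

The tangent cone at the origin is not convex, and $\rho(0)=\sqrt2$ exceeds the optimal rate, which is 1. For $u=(s,0)$ with $0<s<1$, we have $p(u)=1-s+s^2/2$ and $\Lambda(u)=\{\mu\ge0\mid\mu_1=1-s\}$. The path $u(t)=(1-e^{-t},0)$ satisfies Eq. (1.8) for $t>0$, and starts at the correct rate 1.

Our second example shows that the order of smoothness in Assumption 1.1 cannot be lowered from $d$ to $d-1$.

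**Example 1.2:**

For $n\ge2$, Whitney [Whi35] constructed a $C^{n-1}$ function on $\Re^n$ that is not constant on an arc $C$ of critical points. Composing it with a suitably scaled sine, we obtain a $C^{n-1}$ function $w:\Re^n\to[-1,1]$ with $\nabla w=0$ on $C$ and $w(C)=[-1,1]$. Let $h\ge0$ be a $C^\infty$ function with zero set $C$. Take

$$f=h-w,\qquad g=w,$$

and let $X$ be $\Re^n$ or a closed ball containing $C$ in its interior.

For $|u|\le1$, every feasible point has $f(x)\ge-u$, with equality exactly when $x\in C$ and $w(x)=u$. At these points $\nabla f=\nabla g=0$. Hence

$$p(u)=-u,\qquad\rho(u)=0,\qquad\forall\ u\in[-1,1].$$

The optimal cost falls at unit rate, although the minimum norm multiplier is zero at every optimal solution. Thus the conclusions of Props. 1.1, 1.2, and 1.3(b) fail.

Nor can the assumption on $X$ be replaced by convexity. Take $n=3$, so that $w$ is $C^2$, and restrict $x$ to the ball above. For large $c$, the inequalities

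$$y\ge c\|x\|^2+w(x),\qquad z\ge c\|x\|^2+h(x)-w(x)$$

define a closed convex set of points $(x,y,z)$. Minimizing $z-c\|x\|^2$ over this set subject to $y-c\|x\|^2\le u$ gives the same $p$ and $\rho$ on $[-1,1]$, with quadratic cost and constraint functions.

## 2. PROOFS

We use the following theorem of Kurdyka [Kur92], in the version with parameters given by Kurdyka and Parusiński [KuP06, Section 1].

**Lemma 2.1:** For every semialgebraic family $\{A_w\}$ of subsets of a Euclidean space, there are constants $N$ and $K\ge1$ with the following property. Each $A_w$ is the union of at most $N$ pieces, and any two points $y,z$ of the same piece can be joined within that piece by an arc of length at most $K\|y-z\|$.

The next result is the main step. For $k=m$ and $\gamma$ the identity, it is Sard's theorem [Sar42], with the same order of smoothness. We will apply it with $k=1$. The idea of replacing a smooth map by Taylor polynomials on small cubes is due to Yomdin [Yom83].

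**Proposition 2.1:** Let $V\subset\Re^d$ and $W\subset\Re^k$ be open. Let $\Phi:V\to\Re^m$ be of class $C^q$, where $q\ge\max\{1,d-k+1\}$, and let $\gamma:W\to\Re^m$ be an arbitrary function. Then for almost every $t$ at which $\gamma$ is differentiable and $D\gamma(t)$ has rank $k$,

$$\operatorname{range}D\gamma(t)\subset\operatorname{range}D\Phi(x),\qquad\forall\ x\in V\text{ with }\Phi(x)=\gamma(t).\tag{2.1}$$

**Proof:** For a vector in $\Re^m$, or a function with values in $\Re^m$, subscript 1 will denote the first component, and subscript 2 the block of the remaining $m-1$ components.

We first fix some constants. Given a polynomial map $P:\Re^d\to\Re^m$ of degree at most $q$, a closed cube $Q$ with edges parallel to the axes, and scalars $\beta,\kappa>0$, define

$$Z=\big\{x\in Q\ \big|\ \|DP_1(x)+\nu'DP_2(x)\|\le\beta\text{ for some }\nu\text{ with }\|\nu\|\le\kappa\big\},\tag{2.2}$$

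$$A=\big\{\big(\beta x,\ \kappa P_2(x)\big)\mid x\in Z\big\}.$$

By the Tarski-Seidenberg theorem, the sets $A$ form a semialgebraic family with parameters $(P,Q,\beta,\kappa)$. Lemma 2.1 gives constants $N$ and $K$ that depend only on $d,m,q$. From now on, $\kappa=1/(8K)$.

The pieces of $A$ correspond to pieces of $Z$. An arc in $A$, parametrized by arc length $s$, is the image of a Lipschitz arc $x(s)$ in $Z$. By Eq. (2.2), for almost every $s$,

$$\Big|\frac{d}{ds}P_1(x(s))\Big|\le\beta\|\dot x(s)\|+\kappa\Big\|\frac{d}{ds}P_2(x(s))\Big\|\le2.$$

Consequently, any $x,y$ in the same piece of $Z$ satisfy

$$|P_1(x)-P_1(y)|\le2K\beta\|x-y\|+\tfrac14\|P_2(x)-P_2(y)\|.\tag{2.3}$$

Now let $B$ be the set of points $t$ at which $D\gamma(t)$ exists and has rank $k$, but Eq. (2.1) fails. For each $t\in B$, choose $x_t$ and $\lambda_t$ such that

$$\Phi(x_t)=\gamma(t),\qquad\lambda_t'D\Phi(x_t)=0,\qquad\lambda_t'D\gamma(t)\ne0.$$

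Choose a basis $b_1,\ldots,b_k$ of $\Re^k$ with $\lambda_t'D\gamma(t)b_1=1$ and $\lambda_t'D\gamma(t)b_i=0$ for $i\ge2$. Complete the vectors $D\gamma(t)b_i$ to a basis of $\Re^m$, using vectors orthogonal to $\lambda_t$. This yields invertible matrices $R$ and $H$ such that

$$R\,D\gamma(t)H=J,\qquad\lambda_t'R^{-1}=(1,0,\ldots,0),$$

where $J$ is the inclusion $z\mapsto(z,0)$ of $\Re^k$ in $\Re^m$. Perturbing slightly, we find invertible *rational* matrices $R,H$ such that $\|R\,D\gamma(t)H-J\|<\kappa$, and $\lambda_t'R^{-1}$ is a nonzero multiple of a vector $(1,\nu_t')$ with $\|\nu_t\|\le\kappa$.

There are countably many such pairs $(R,H)$, and it suffices to treat the points belonging to one of them. Replacing $\Phi$ by $R\Phi$ and $\gamma$ by $R\gamma(H\,\cdot)$, we may assume that both matrices are identities. By differentiability, each of these points $t$ has an integer $i$ such that

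$$\|\gamma(s)-\gamma(t)-J(s-t)\|\le\tfrac18\|s-t\|\tag{2.4}$$

for all $s\in W$ with $\|s-t\|\le1/i$. We split the points according to $i$, then into sets of diameter at most $1/i$, and then according to a closed cube in $V$ with rational vertices that contains $x_t$.

It therefore suffices to prove that a set $E$ has measure zero if Eq. (2.4) holds for all $s,t\in E$ and, for a fixed closed cube $Q_0\subset V$,

$$x_t\in Q_0,\quad\Phi(x_t)=\gamma(t),\quad D\Phi_1(x_t)+\nu_t'D\Phi_2(x_t)=0,\quad\|\nu_t\|\le\kappa,\qquad\forall\ t\in E.\tag{2.5}$$

Divide $Q_0$ into $O(\delta^{-d})$ equal cubes of diameter $\delta$. On one such cube $Q$, let $P$ be the Taylor polynomial of $\Phi$ of degree $q$ at the center. The derivatives of order $q$ are uniformly continuous on $Q_0$. Hence there is $\omega(\delta)>0$, independent of $Q$ and tending to 0 with $\delta$, such that

$$\|\Phi-P\|\le\epsilon,\qquad\|D\Phi-DP\|\le\epsilon/\delta\quad\text{on }Q,\qquad\text{where }\epsilon=\omega(\delta)\delta^q.\tag{2.6}$$

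We take $\delta$ small enough that $\epsilon\le\delta$, and set $\beta=2\epsilon/\delta$. By Eqs. (2.5) and (2.6), every $x_t$ in $Q$ belongs to the set $Z$ of Eq. (2.2).

Fix one piece of $Z$, and let $F$ be the set of $t\in E$ for which $x_t$ lies in that piece. Equations (2.3) and (2.6) give

$$|\gamma_1(s)-\gamma_1(t)|\le\tfrac14\|\gamma_2(s)-\gamma_2(t)\|+7K\epsilon,\qquad\forall\ s,t\in F.$$

Write $s-t=(\xi,\eta)$ with $\xi\in\Re$ and $\eta\in\Re^{k-1}$. By Eq. (2.4),

$$|\gamma_1(s)-\gamma_1(t)|\ge\tfrac78|\xi|-\tfrac18\|\eta\|,\qquad\|\gamma_2(s)-\gamma_2(t)\|\le\tfrac18|\xi|+\tfrac98\|\eta\|.$$

Combining the last three inequalities, we obtain

$$|\xi|\le\|\eta\|+9K\epsilon.\tag{2.7}$$

Also, if $L$ is a Lipschitz constant of $\Phi$ on $Q_0$, then $\tfrac78\|s-t\|\le\|\gamma(s)-\gamma(t)\|\le L\delta$.

The projection of $F$ on the last $k-1$ coordinates can thus be covered by $O\big((\delta/\epsilon)^{k-1}\big)$ cubes of side $\epsilon$. Over each of these, Eq. (2.7) confines the first coordinate to an interval of length $O(\epsilon)$. So $F$ has outer measure $O(\epsilon\delta^{k-1})$, uniformly over cubes and pieces. (For $k=1$, this is Eq. (2.7) itself.)

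Summing over at most $N$ pieces in each cube, we see that the outer measure of $E$ is

$$O\big(\omega(\delta)\,\delta^{\,q+k-1-d}\big).$$

This tends to 0 with $\delta$, since $q+k-1\ge d$. **Q.E.D.**

We now translate this result into a statement about multipliers. It involves no optimality, and no regularity of the path beyond differentiability at the time in question.

**Lemma 2.2:** Let Assumption 1.1 hold, and let $\varphi:I\to\Re$ and $u:I\to\Re^r$ be arbitrary functions on an open interval. For almost every $t$ at which both are differentiable,

$$\dot\varphi(t)+\mu'\dot u(t)=0\tag{2.8}$$

for every Lagrange multiplier $\mu$ of $(P_{u(t)})$ at every feasible point of cost $\varphi(t)$. If Eq. (1.7) holds, the same is true of R-multipliers.

**Proof:** Cover each $S\in\mathcal S$ by the images of countably many $C^d$ maps $\psi:V\to S$ with $V$ open in $\Re^d$. (Use charts, with dummy variables if $\dim S<d$.) For each such $\psi$ and each index set $\mathcal A\subset\{1,\ldots,r\}$, apply Prop. 2.1 with $k=1$, $q=d$, and

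$$\Phi=(f,g_{\mathcal A})\circ\psi,\qquad\gamma=(\varphi,u_{\mathcal A}).$$

Note that Eq. (2.1) is trivial when $\dot\gamma(t)=0$. Discard the resulting countably many null sets, and let $t$ be a remaining point of differentiability.

Let $\mu$ be a multiplier at a feasible point $x$ with $f(x)=\varphi(t)$. Write $x=\psi(z)\in S$, and let $\mathcal A$ be the set of active constraints. Then $\Phi(z)=\gamma(t)$, so $\dot\gamma(t)\in\operatorname{range}D\Phi(z)$.

Since $T_S(x)$ is a subspace contained in $T_X(x)$, Eq. (1.1) shows that the gradient of the Lagrangian is orthogonal to $T_S(x)$. For an R-multiplier, this follows from Eq. (1.7). As $\mu$ vanishes outside $\mathcal A$, we get $(1,\mu_{\mathcal A}')D\Phi(z)=0$. Hence $(1,\mu_{\mathcal A}')\dot\gamma(t)=0$, which is Eq. (2.8). **Q.E.D.**

**Proof of Prop. 1.1:** Part (a) is Lemma 2.2 with $\varphi=\pi$.

For the other parts, recall that if a real function is differentiable on a set and maps that set to a null set, then its derivative vanishes almost everywhere on the set [SeV69]. Let $\theta$ be a monotone function from an interval into $[a,b]$, and let $E\subset[a,b]$ be null. Then $u\circ\theta$ has bounded variation, and each $u_j(E)$ is null by absolute continuity. Therefore

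$$\frac{d}{dy}u(\theta(y))=0\qquad\text{for almost every }y\text{ with }\theta(y)\in E.\tag{2.9}$$

(b) The function $\pi$ is nonincreasing. We claim that it maps every null set $E$ to a null set. For $y\in(\pi(b),\pi(a))$, let

$$\theta(y)=\inf\{t\mid\pi(t)\le y\}.$$

For all but countably many $y\in\pi(E)$, the point $\theta(y)$ is the unique preimage of $y$, so it lies in $E$, and $\Lambda(u(\theta(y)))$ is nonempty. Apply Lemma 2.2 to the functions $y\mapsto y$ and $u\circ\theta$. In view of Eq. (2.9), it gives $1=0$ for almost every $y\in\pi(E)$. This proves the claim.

The Lebesgue-Stieltjes measure of $-\pi$ assigns to a Borel set containing no jump points the Lebesgue measure of its image under $\pi$. Thus $\pi$ has no singular continuous part, and

$$\pi(a)-\pi(b)=-\int_a^b\dot\pi(t)\,dt+\Delta.$$

Equation (1.6) now follows from part (a).

(c) Let $G\ge0$ be an integrable majorant, and let $\Gamma(t)=\int_a^tG(s)\,ds$. It suffices to show that both $\pi-\Gamma$ and $-\pi-\Gamma$ are nonincreasing. For then $\pi$ is absolutely continuous, and part (a) gives the formula.

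Let $h=\pm\pi-\Gamma$, and suppose that $h(t_0)<h(t_1)$ for some $t_0<t_1$. For $y\in(h(t_0),h(t_1))$, let $\theta(y)$ be the first time after $t_0$ at which $h$ equals $y$. By continuity, $\theta$ is well defined and strictly increasing, and

$$\pm\pi(\theta(y))=y+\Gamma(\theta(y)).$$

The functions $\theta$, $\Gamma\circ\theta$, $\pi\circ\theta$, and $u\circ\theta$ are differentiable almost everywhere, and $\mu(\theta(y))$ is defined for all but countably many $y$. Lemma 2.2, applied to $\pi\circ\theta$ and $u\circ\theta$, gives for almost every $y$

$$1+\frac{d}{dy}\Gamma(\theta(y))=\Big|\mu(\theta(y))'\frac{d}{dy}u(\theta(y))\Big|.\tag{2.10}$$

Let $E$ be a null set outside which $u$ and $\Gamma$ are differentiable and $|\mu'\dot u|\le\dot\Gamma$. For almost every $y$ with $\theta(y)\notin E$, the ordinary chain rule bounds the right side of Eq. (2.10) by $\frac{d}{dy}\Gamma(\theta(y))$. For almost every $y$ with $\theta(y)\in E$, the right side is zero by Eq. (2.9), while the left side is at least 1. In both cases we have a contradiction. **Q.E.D.**

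**Proof of Prop. 1.2:** Suppose that $p$ is continuous and $\rho\le L$ on $U$. Along any segment in $U$, select multipliers of norm at most $L+1$. By Prop. 1.1(c), $p$ is absolutely continuous on the segment, and Eq. (1.5) gives the Lipschitz constant $L$.

Conversely, let $p$ be Lipschitz with constant $L$, and let $x$ be optimal for $(P_u)$ with $u\in U$. For $y\in X$ near $x$,

$$f(y)\ge p\big(u+(g(y)-u)^+\big)\ge f(x)-L\|(g(y)-u)^+\|.$$

Let $M$ be the compact convex set of vectors that satisfy Eq. (1.2) and have norm at most $L$. Passing to the limit along tangent directions, we obtain

$$\max_{\mu\in M}\Big(\nabla f(x)+\sum_{j=1}^r\mu_j\nabla g_j(x)\Big)'z\ge0,\qquad\forall\ z\in T_X(x).$$

The minimax theorem, applied to $M$ and the compact convex set $\{z\in T_X(x)\mid\|z\|\le1\}$, yields a single $\mu\in M$ satisfying Eq. (1.1). Hence $\rho(u)\le L$. **Q.E.D.**

**Proof of Prop. 1.3:** Since $X$ is compact, $p$ is lower semicontinuous, bounded below, and finite for $u\ge0$.

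Fix a step $\tau>0$, and set $u^0=0$. Given $u^i\ge0$ and $\sigma>0$, consider the quadratic penalty problem

$$e_i(\sigma)=\min_{x\in X}\Big\{f(x)+\frac1{2\sigma}\big\|(g(x)-u^i)^+\big\|^2\Big\}.$$

Choose a minimizer $x^{i,\sigma}$, and define

$$\mu^{i,\sigma}=\frac{(g(x^{i,\sigma})-u^i)^+}{\sigma},\qquad u^{i,\sigma}=u^i+\sigma\mu^{i,\sigma},\qquad u^{i+1}=u^{i,\tau}.$$

A point that is feasible for the right-hand side $u^{i,\sigma}$ incurs no more penalty than $x^{i,\sigma}$. So $x^{i,\sigma}$ is optimal for that right-hand side, and the first order condition of the penalty problem shows that $\mu^{i,\sigma}$ is a Lagrange multiplier there. Moreover, $u^{i,\sigma}$ minimizes $p(w)+\|w-u^i\|^2/(2\sigma)$ over $w\in\Re^r$, so $-\mu^{i,\sigma}$ is a proximal subgradient of $p$ at $u^{i,\sigma}$.

For $\sigma<\tau$, adding the optimality inequalities for $x^{i,\sigma}$ and $x^{i,\tau}$ shows that the violation $\|(g(x)-u^i)^+\|$ is no larger at the former than at the latter. It follows that

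$$p(u^{i+1})\le f(x^{i,\sigma})\le e_i(\sigma)\le p(u^i).\tag{2.11}$$

The function $e_i$ is concave in $1/\sigma$, and hence locally Lipschitz on $(0,\infty)$. Wherever it is differentiable, $\dot e_i(\sigma)=-\tfrac12\|\mu^{i,\sigma}\|^2$. As $\sigma\downarrow0$, all limit points of $x^{i,\sigma}$ are feasible for $(P_{u^i})$, so $e_i(\sigma)\to p(u^i)$. Since $e_i(\tau)=p(u^{i+1})+\frac\tau2\|\mu^{i,\tau}\|^2$, integration gives

$$p(u^i)-p(u^{i+1})=\frac\tau2\|\mu^{i,\tau}\|^2+\frac12\int_0^\tau\|\mu^{i,\sigma}\|^2\,d\sigma.\tag{2.12}$$

Let $u_\tau$ be the piecewise linear path with $u_\tau(i\tau)=u^i$. Put $G_\tau(i\tau+\sigma)=\|\mu^{i,\sigma}\|$ for $0<\sigma\le\tau$, and

$$\varphi_\tau(t)=p(0)-\frac12\int_0^t\big(\|\dot u_\tau(s)\|^2+G_\tau(s)^2\big)\,ds.$$

By Eq. (2.12), $\varphi_\tau(i\tau)=p(u^i)$. Thus the nonincreasing functions $\varphi_\tau$ are uniformly bounded, and the functions $\dot u_\tau$ are bounded in $L^2(0,\infty)$.

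By weak compactness and Helly's selection theorem, there is a sequence $\tau\to0$ along which $u_\tau\to u$ locally uniformly, $\dot u_\tau\to\dot u$ weakly in $L^2$, and $\varphi_\tau\to\varphi$ pointwise. The path $u$ is nondecreasing, and $\varphi$ is nonincreasing. For $i\tau\le t\le(i+1)\tau$, we have

$$p(u^{i+1})\le\varphi_\tau(t)\le p(u^i),\tag{2.13}$$

and both $u^i$ and $u^{i+1}$ tend to $u(t)$. Hence $\varphi(t)\ge p(u(t))$ by lower semicontinuity.

Let $G=\liminf G_\tau$ along the chosen sequence. By weak lower semicontinuity of the norm and Fatou's lemma,

$$\varphi(t_0)-\varphi(t_1)\ge\frac12\int_{t_0}^{t_1}\big(\|\dot u(s)\|^2+G(s)^2\big)\,ds,\qquad\forall\ t_0<t_1.$$

Therefore, for almost every $t$, the functions $u$ and $\varphi$ are differentiable, $G(t)$ is finite, and

$$-\dot\varphi(t)\ge\tfrac12\|\dot u(t)\|^2+\tfrac12G(t)^2.\tag{2.14}$$

Fix such a $t>0$, outside the exceptional set of Lemma 2.2 for $\varphi$ and $u$. For each $\tau$, write $t=i\tau+\sigma$ with $0<\sigma\le\tau$. Along a subsequence, which may depend on $t$,

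$$x^{i,\sigma}\to x\in X,\qquad\mu^{i,\sigma}\to\mu,\qquad\|\mu\|=G(t),\qquad u^{i,\sigma}\to u(t).$$

For fixed $\eta\in(0,t)$ and $\tau<\eta$, Eq. (2.11) gives

$$\varphi_\tau(t+\eta)\le f(x^{i,\sigma})\le\varphi_\tau(t-\eta).$$

Since $\varphi$ is continuous at $t$, it follows that $f(x)=\varphi(t)$. Feasibility and complementary slackness pass to the limit. By the definition of $N_X(x)$, the vector $\mu$ is therefore an R-multiplier of $(P_{u(t)})$ at $x$.

Lemma 2.2 and Eq. (2.14) now give

$$\mu'\dot u(t)=-\dot\varphi(t)\ge\tfrac12\|\dot u(t)\|^2+\tfrac12\|\mu\|^2.$$

This forces $\dot u(t)=\mu$ and $\dot\varphi(t)=-\|\mu\|^2$.

If $\nu$ is any R-multiplier at any feasible point of cost $\varphi(t)$, Lemma 2.2 also gives $\nu'\mu=\|\mu\|^2$. Hence

$$\|\nu\|^2=\|\mu\|^2+\|\nu-\mu\|^2,$$

so $\mu$ is the unique such vector of minimum norm. This proves part (a).

Finally, suppose that $p$ is continuous relative to $\{u\mid u\ge0\}$. Equation (2.13) gives $\varphi(t)=p(u(t))$ for all $t$, so the feasible points of cost $\varphi(t)$ are exactly the optimal solutions. The vector $-\mu$ is a limit of proximal subgradients at points $u^{i,\sigma}\to u(t)$ with $p(u^{i,\sigma})\to p(u(t))$, so it is a limiting subgradient. If $X$ is regular, R-multipliers are Lagrange multipliers, and part (a) becomes Eq. (1.8). **Q.E.D.**
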